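# Symmetrizing a Multi-Class Loss Without Changing It on Correctly Classified Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric loss functions are robust to uniform label noise, but the known ways of making a multi-class loss symmetric also alter it on examples that are already classified correctly. Subtracting the class average, for instance, turns the cross-entropy into a linear loss. We ask whether symmetry can be obtained by changing a loss only on misclassified examples while keeping it monotone in the scores. We show that every continuously differentiable, shift-invariant loss is uniquely the sum of a gradient field and a term that vanishes on correctly classified examples. The gradient field is always symmetric. It is bounded and monotone whenever the loss is a smooth, convex, non-increasing function of the softmax probability. For the cross-entropy it has a closed form, and its Lipschitz, smoothness and linear excess risk bounds are independent of the number of classes. We also prove that the loss vectors of any continuous, bounded, monotone, symmetric, permutation-invariant loss are dense in a permutahedron. This yields obstructions: with three or more classes, the answer is negative for the Crammer–Singer hinge loss, and it is positive for a Tsallis loss exactly when its exponent is at most two.

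## 1 Introduction

When training labels are unreliable, it is desirable to use a loss whose minimizers are unaffected by the errors. A loss $L(z,y)$ of a score vector $z\in\mathbb R^C$ and a label $y$ is *symmetric* if $\sum_k L(z,k)$ does not depend on $z$. Uniform label noise then transforms the risk by an increasing affine map, and so preserves its minimizers over any hypothesis class (Ghosh et al., 2015, 2017).

Lemire Paquin et al. (2026) symmetrize an arbitrary loss by forming
$$L^{sym}(z,y)=L(z,y)-\frac1C\sum_k L(z,k).$$
Much of the original loss can disappear in the process. The cross-entropy (CE) becomes the multi-class unhinged loss $-z_y+\frac1C\sum_k z_k$, which is linear and unbounded below. They combine it with the mean absolute error (MAE), which is bounded, but whose gradient at $z=0$ is $C$ times smaller than that of CE.

With two classes there is a gentler method. One keeps a margin loss $\phi$ on non-negative margins and sets $\phi(-t)=2\phi(0)-\phi(t)$ for $t>0$. This turns the hinge loss into the ramp loss. With more classes, symmetry gives a single equation for the losses of the $C-1$ classes that are not predicted. Solutions are easy to find, but they may reward the model for raising the score of a wrong class. We therefore ask:

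> Can a multi-class loss be made symmetric by changing it only on misclassified examples, without ever rewarding a higher score for a wrong class?

Our contributions are as follows.

i) We introduce a symmetrization operator, the *reflection*, which arises from a unique decomposition (Section 4).

   a) It answers the question positively for CE, the generalized cross-entropy and every other smooth, convex, non-increasing function of the softmax probability.

   b) For these losses, it never increases the Lipschitz constant with respect to $\|\cdot\|_\infty$.

ii) We determine the possible ranges of bounded monotone symmetric losses (Section 5.1). We deduce a sharp threshold for the Tsallis losses and a negative answer for losses based on the multi-class margin (Section 5.2).

iii) We show that the reflected cross-entropy has a linear excess risk bound with constant $1/\log 2$. The corresponding constant for the MAE is $C$ (Section 5.3).

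All proofs are in Appendix A.

## 2 Related work

Van Rooyen et al. (2015) introduced the binary unhinged loss, and Long and Servedio (2022) showed that its minimizer can perform at chance on separable data. Ghosh et al. (2017) proposed the MAE for multi-class problems. Its small initial gradients when there are many classes are studied by Staats et al. (2023).

Several methods stay close to CE by giving up exact symmetry. Zhang and Sabuncu (2018) and Wang et al. (2019) interpolate between CE and the MAE. Menon et al. (2020) keep CE when the probability of the label is large and linearize it otherwise. Their loss shares our aim of leaving well-classified examples alone, but it is not symmetric in general.

The works nearest to ours are the general symmetrization methods of Ma et al. (2020), who divide by the sum over classes, and of Lemire Paquin et al. (2026), who subtract the average. Both change the loss on correctly classified examples. Lemire Paquin et al. also prove that convex symmetric losses are affine. Our Theorem 5.1 describes what remains when convexity is replaced by monotonicity and boundedness.

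Charoenphakdee et al. (2019) obtained linear excess risk bounds for binary symmetric losses. Mao et al. (2023) bound the multi-class excess error by $\sqrt{2\varepsilon}$ for CE and by $C\varepsilon$ for the MAE, where $\varepsilon$ is the excess surrogate risk. Cao et al. (2025) and Mohri and Zhong (2026) obtain linear bounds for smooth convex losses, which are not symmetric.

We borrow several tools. The path along which we integrate is that of serial cost sharing (Moulin and Shenker, 1992; Friedman and Moulin, 1999). The softmax along this path is an instance of the constrained softmax of Martins and Kreutzer (2017). Expected ranks under perturbed scores appear in Taylor et al. (2008). When the permutahedron is a simplex, Theorem 5.1 is akin to the surjectivity of choice probabilities in random utility models (Hofbauer and Sandholm, 2002).

## 3 Assumptions on loss functions

Let $C\ge2$ and $[m]=\{1,\dots,m\}$. We write $p=p(z)$ for the softmax of $z$, $\mathbf 1_S$ for the indicator vector of $S$, and $z\wedge t$ for the vector with components $\min(z_k,t)$. The expression $\partial_jL(z',k)$ is the derivative of $L(\cdot,k)$ in the $j$-th score, evaluated at $z'$.

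A loss is *shift-invariant* if $L(z+b\mathbf 1,y)=L(z,y)$ for all real $b$. It is *invariant to permutations* if relabeling the classes in both arguments leaves it unchanged.

**Definition 3.1.** A loss is *monotone* if $L(z+v,y)\le L(z,y)$ whenever $v_y=\max_kv_k$.

Equivalently, $L$ is shift-invariant and $L(z,y)$ is non-decreasing in each $z_j$ with $j\ne y$. CE, the MAE and the unhinged loss are monotone. For a linear model on separable data, monotonicity ensures that a step in the direction of a separating weight matrix increases the loss of no example.

**Definition 3.2.** Let $\mathcal A=\{(z,y):z_y=\max_kz_k\}$. A *symmetric extension* of $L$ is a symmetric loss that equals $L$ on $\mathcal A$.

Our question is whether $L$ has a monotone symmetric extension. The following property will single out a candidate.

**Definition 3.3.** A loss is *conservative* if $L(z,y)=\partial_y\Psi(z)$ for all $z$ and $y$, for some continuously differentiable $\Psi:\mathbb R^C\to\mathbb R$.

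The unhinged loss is conservative, with $\Psi(z)=-\frac12\sum_k(z_k-\bar z)^2$, where $\bar z$ is the mean score. So is the MAE $1-p_y$, with $\Psi(z)=\sum_kz_k-\log\sum_ke^{z_k}$. Hence so is the $\alpha$-MAE of Lemire Paquin et al., which is a linear combination of the two.

## 4 Reflection of loss functions

**Theorem 4.1.** *Let $L$ be continuously differentiable and shift-invariant. Then $L$ is uniquely the sum of a conservative loss and a loss that vanishes on $\mathcal A$. The conservative part is*
$$L^{ref}(z,y)=L(z\wedge z_y,y)+\sum_{k:\,z_k>z_y}\int_{z_y}^{z_k}\partial_yL(z\wedge t,k)\,dt.\tag{1}$$
*It is a shift-invariant symmetric extension of $L$, and it is invariant to permutations if $L$ is.*

We call $L^{ref}$ the *reflection* of $L$. To read (1), let all scores rise together, each stopping when it reaches its final value. The classes still rising are tied for first place, so their losses are prescribed. Whatever loss they shed is charged to the classes that have stopped.

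For $C=2$, this is the construction in the introduction. For every $C$, it leaves the unhinged loss, the MAE and the $\alpha$-MAE unchanged.

### 4.1 Reflection of functions of the softmax probability

Monotonicity is not evident from (1), since raising one score changes the charges to all the others. It holds for a large family, which includes CE, the generalized cross-entropy $(1-p_y^q)/q$ with $0<q\le1$, and their non-negative combinations. Let $\sigma(t)$ be the softmax of $z\wedge t$, and let $\pi(t)$ be its largest component.

**Theorem 4.2.** *Let $L(z,y)=\ell(p_y)$, where $\ell$ is convex, non-increasing and twice continuously differentiable on $(0,1]$. Then $L^{ref}$ is a bounded, monotone, continuously differentiable symmetric extension of $L$. Moreover:*

*i) For $j\ne y$,*
$$\partial_jL^{ref}(z,y)=-\ell'(p_{\max})\,p_jp_y+\int_{\max(z_j,z_y)}^{z_{\max}}\pi\,\ell''(\pi)\,\sigma_j\sigma_y\,dt.\tag{2}$$

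*ii) We have $\ell(1)\le L^{ref}\le L$. If $z_k\ge z_y$ for some $k\neq y$, then $L^{ref}(z,y)\ge\ell(1/2)$.*

*iii) $\|\nabla L^{ref}(z,y)\|_1\le\|\nabla L(z\wedge z_y,y)\|_1$.*

### 4.2 Reflection of the cross-entropy loss

The reflected cross-entropy can be evaluated in time $O(C\log C)$.

**Proposition 4.3.** *Number the classes so that $z_1\ge\dots\ge z_C$. Put $u_m=\sum_k\min(1,p_k/p_m)$ and $T_m=\sum_{k>m}p_k$. Then*
$$\mathrm{CE}^{ref}(z,y)=\log u_y+\sum_{m<y}\frac{m\,p_y}{T_m}\log\frac{u_{m+1}}{u_m},\tag{3}$$
*and these values sum to $C\log C$. For all $z,z'$ and $j\neq y$,*
$$2\Big(1-\frac1C\Big)e^{-2\|z\|_\infty}\le\|\nabla\mathrm{CE}^{ref}(z,y)\|_1\le2,$$
$$\|\nabla\mathrm{CE}^{ref}(z,y)-\nabla\mathrm{CE}^{ref}(z',y)\|_1\le4\|z-z'\|_\infty,$$
$$0<\partial_j\mathrm{CE}^{ref}(z,y)\le e^{-|z_j-z_y|}.$$

By the first bound, the gradient at bounded scores does not fade as $C$ grows. By the last, a label scored far below the predicted class has an exponentially small effect on the score of that class.

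The regularity cannot be improved to two derivatives. Suppose a symmetric extension of CE were twice differentiable at $0$. For each $y$ it equals CE on a cone with non-empty interior, so its Hessian at $0$ would be that of $\log\sum_ke^{z_k}$. These $C$ equal, non-zero Hessians cannot sum to zero.

### 4.3 Comparison with subtraction of the class average

Among functions of the softmax probability, subtraction yields a bounded monotone loss only when it starts from the MAE.

**Proposition 4.4.** *Let $C\ge4$ and $L(z,y)=\ell(p_y)$, with $\ell$ continuously differentiable on $(0,1)$. If $L^{sym}$ is bounded and monotone, then $\ell$ is affine.*

In particular, the symmetrized generalized cross-entropy (SGCE) of Lemire Paquin et al. is not monotone when $C\geq 4$ and $0<q<1$.

## 5 Some properties of monotone symmetric losses

### 5.1 The range is a permutahedron

For $c_1\le\dots\le c_C$, let $P(c)$ be the set of $v\in\mathbb R^C$ such that
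$$\sum_{k\in S}v_k\ge c_1+\dots+c_{|S|}\quad\text{for all }S\subseteq[C],$$
with equality for $S=[C]$. This is the convex hull of the permutations of $c$ (Rado, 1952).

**Theorem 5.1.** *Let $M$ be a monotone symmetric loss that is bounded below and invariant to permutations.*

*i) The limits $a_m=\lim_{t\to\infty}M(t\mathbf 1_{[m]},1)$ exist for $m\in[C]$. With $a_0=0$, the numbers*
$$c_m=ma_m-(m-1)a_{m-1}$$
*satisfy $c_1\le\dots\le c_C$.*

*ii) Every loss vector $(M(z,k))_{k\in[C]}$ lies in $P(c)$. If $M$ is continuous, these vectors are dense in $P(c)$.*

*Conversely, every non-decreasing sequence $c$ arises from a continuous loss of this kind.*

The numbers $a_m$ depend only on the restriction of $M$ to $\mathcal A$. The values of such a loss on correctly classified examples therefore determine the whole permutahedron. For the reflection of $\ell(p_y)$ we have $a_m=\ell(1/m)$. In particular,
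$$0\le\mathrm{CE}^{ref}\le C\log C-(C-1)\log(C-1)<1+\log C.$$

### 5.2 A sharp threshold for symmetric extensions

For $\rho>1$, the Tsallis loss (Blondel et al., 2020) is
$$L_\rho(z,y)=\max_{r\in\Delta}\Big\{\langle r,z\rangle+\frac{1-\sum_kr_k^\rho}{\rho(\rho-1)}\Big\}-z_y,$$
where $\Delta$ is the probability simplex. It tends to CE as $\rho\to1$, and $L_2$ is the sparsemax loss. All these losses are convex, non-negative and monotone, and subtraction of the class average sends each of them to the unhinged loss. On this family, the construction of Theorem 4.1 and the obstruction of Theorem 5.1 meet exactly.

**Theorem 5.2.** *Let $C\ge3$.*

*i) $L_\rho$ has a monotone symmetric extension if and only if $\rho\le2$. In that case $L_\rho^{ref}$ is one.*

*ii) Let $L(z,y)=\phi(z_y-\max_{k\ne y}z_k)$, where $\phi$ is non-increasing, $\phi(0)=1$ and $\phi(t)\to0$ as $t\to\infty$. Every monotone symmetric loss $M$ satisfies*
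$$\sup_{\mathcal A}|M-L|\ge\frac{C-2}{4(C-1)}.$$

Part ii) covers the hinge loss of Crammer and Singer (2001). The binary passage from the hinge loss to a symmetric ramp loss thus has no monotone counterpart for this loss, even approximately.

### 5.3 Excess risk under label noise

Let $\hat y(z)$ be a class of largest score, with ties broken by any fixed rule.

**Proposition 5.3.** *Let $M$ be as in Theorem 5.1, and put $\kappa=\min_{1\le m<C}m(a_{m+1}-a_m)$. For every $z$ and every $\eta\in\Delta$,*
$$\sum_k\eta_kM(z,k)-\inf_{z'}\sum_k\eta_kM(z',k)\ \ge\ \kappa\,\big(\max_k\eta_k-\eta_{\hat y(z)}\big).$$
*No larger constant is possible.*

For the MAE, $\kappa=1/C$, in agreement with Mao et al. (2023). For $\mathrm{CE}^{ref}$, $\kappa=\min_m m\log(1+1/m)=\log2$.

Let $D$ be the clean distribution of $(x,y)$. Obtain $\overline D$ by replacing the label, with probability $\nu<1$, by a uniformly random one. Write $\mathrm{err}_D(h)=\Pr_D[\hat y(h(x))\ne y]$, and let $\mathrm{err}_D^*$ be the Bayes error.

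**Corollary 5.4.** *Suppose that $h\in\mathcal H$ minimizes the $\mathrm{CE}^{ref}$ risk on $\overline D$ over a class $\mathcal H$, up to $\varepsilon$. Then*
$$\mathrm{err}_D(h)\le\frac1{\log2}\Big(\inf_{h'\in\mathcal H}\mathbb E_D\,\mathrm{CE}(h'(x),y)+\frac{\varepsilon}{1-\nu}\Big).$$
*If $\mathcal H$ consists of all measurable functions, then*
$$\mathrm{err}_D(h)-\mathrm{err}_D^*\le\frac{\varepsilon}{(1-\nu)\log2}.$$

## 6 Discussion of results

On correctly classified examples, $\mathrm{CE}^{ref}$ has the same value and gradient as CE. For $\varepsilon=0$, the first bound of Corollary 5.4 is the usual guarantee for minimizing CE on clean labels. Here it is obtained from noisy labels without knowledge of the noise rate. The gain over the MAE in the second bound survives rescaling: if both losses are scaled to take values in $[0,1]$, the constant improves from $C$ to at most $(1+\log C)/\log2$.

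These results concern the loss and its risk minimizers. Like every non-affine symmetric loss, $\mathrm{CE}^{ref}$ is not convex. We prove no convergence theorem for gradient descent and report no experiments. The uniqueness in Theorem 4.1 is among conservative losses, and we do not characterize all losses that have a monotone symmetric extension.

## 7 Conclusion

For any number of classes, the cross-entropy can be made exactly symmetric, bounded and monotone by changing it only on misclassified examples. The same holds for every smooth, convex, non-increasing function of the softmax probability and for the Tsallis losses up to sparsemax. With three or more classes, it fails for the remaining Tsallis losses and for the Crammer–Singer loss, whose values at ties are incompatible with any permutahedron.

## Appendix A. Proofs

**Proof of Theorem 4.1:** For $a\le\min_kz_k$, define
$$\Psi(z)=\sum_k\Big(aL(0,k)+\int_a^{z_k}L(z\wedge t,k)\,dt\Big).$$
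When $t\le\min_kz_k$, the integrand equals $L(0,k)$ by shift invariance. Hence $\Psi$ does not depend on $a$. A change of variable gives
$$\Psi(z+b\mathbf 1)=\Psi(z)+b\sum_kL(0,k).\tag{4}$$

Fix $a<\min_kz_k$ and differentiate in $z_y$. In the term $k=y$, the integrand does not involve $z_y$, so the derivative is $L(z\wedge z_y,y)$. In a term $k\ne y$, the integrand is locally Lipschitz in $z_y$, uniformly in $t$. Its derivative is $\partial_yL(z\wedge t,k)$ for $t>z_y$ and $0$ for $t<z_y$. By dominated convergence, $\partial_y\Psi$ is the right side of (1).

That expression is continuous in $z$, as is seen by summing over all $k$ with upper limits $\max(z_k,z_y)$. Thus $L^{ref}$ is conservative. Differentiating (4) in $b$ proves symmetry, and differentiating it in $z$ proves shift invariance. Formula (1) preserves invariance to permutations. On $\mathcal A$ its sum is empty and $z\wedge z_y=z$, so $L^{ref}=L$ there.

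For uniqueness, write the difference of two conservative losses that agree on $\mathcal A$ as $\partial_y\Phi(z)$. If $z_k>t$, then $(z\wedge t,k)\in\mathcal A$. Therefore, for all but finitely many $t$,
$$\frac d{dt}\Phi(z\wedge t)=\sum_{k:\,z_k>t}\partial_k\Phi(z\wedge t)=0.$$
So $\Phi(z)=\Phi(t\mathbf 1)$ for every $t\le\min_kz_k$. Any two points admit a common such $t$, so $\Phi$ is constant. ∎

The monotonicity proofs use the following formula.

**Lemma A.1.** *Let $L$ be twice continuously differentiable, shift-invariant and invariant to permutations. Let $z$ have distinct components. Given classes $j$ and $y$, possibly equal, write $\{j,y\}=\{i,i'\}$ with $z_i\le z_{i'}$, and put $s=z_{i'}$. Then*
$$\partial_jL^{ref}(z,y)=\partial_iL(z\wedge s,i')+\sum_{k:\,z_k>s}\int_s^{z_k}\partial_j\partial_yL(z\wedge t,k)\,dt.$$

**Proof:** We differentiate (1). If $z_j<z_y$, then $z_j$ is the $j$-th component of every capped vector in (1), and the formula follows directly.

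If $z_j>z_y$, the first term of (1) does not involve $z_j$. The integral with $k=j$ contributes its endpoint value $\partial_yL(z\wedge z_j,j)$. The other integrands involve $z_j$ only for $t>z_j$.

If $j=y$, we obtain the stated terms together with
$$\sum_{k:\,z_k>z_y}\big(\partial_kL(z\wedge z_y,y)-\partial_yL(z\wedge z_y,k)\big),$$
which comes from the moving cap and the lower limits of integration. Each difference vanishes by invariance to permutations, because $k$ and $y$ are tied in $z\wedge z_y$. ∎

**Proof of Theorem 4.2:** Let $N(t)=|\{k:z_k>t\}|$ and $Z(t)=\sum_ke^{\min(z_k,t)}$. For $t\le z_{\max}$ we have $\pi=e^t/Z$. Writing a dot for the derivative in $t$, we get, except at finitely many points of this range,
$$\dot\pi=\pi(1-N\pi),\qquad\dot\sigma_k=-N\pi\sigma_k\quad(t>z_k).\tag{5}$$

For $k\ne y$, $\partial_yL(z,k)=-\ell'(p_k)p_kp_y$. Thus (1) becomes
$$L^{ref}(z,y)=\ell(\pi(z_y))-\int_{z_y}^{z_{\max}}\ell'(\pi)\,N\pi\sigma_y\,dt.\tag{6}$$
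Since $\sigma_y(z_y)=\pi(z_y)$, integrating the derivative of $\ell(\sigma_y(t))$ gives
$$L(z,y)=\ell(\pi(z_y))-\int_{z_y}^{z_{\max}}\ell'(\sigma_y)\,N\pi\sigma_y\,dt.$$
We have $\ell'(\sigma_y)\le\ell'(\pi)\le0$, so $\ell(\pi(z_y))\le L^{ref}(z,y)\le L(z,y)$. Also $\pi(z_y)\le1$, and $\pi(z_y)\le1/2$ if another class has score at least $z_y$. This proves ii). A symmetric loss that is bounded below is bounded.

For i), suppose first that $z$ has distinct components. For distinct $j,y,k$,
$$\partial_j\partial_yL(z,k)=p_k\big(2\ell'(p_k)+p_k\ell''(p_k)\big)p_jp_y.$$
Put $s=\max(z_j,z_y)$ and $A(t)=-\ell'(\pi)\sigma_j\sigma_y$. Lemma A.1 gives
$$\partial_jL^{ref}(z,y)=A(s)+\int_s^{z_{\max}}N\pi\big(2\ell'(\pi)+\pi\ell''(\pi)\big)\sigma_j\sigma_y\,dt.$$
By (5), on this interval,
$$\dot A=\big(2N\pi\ell'(\pi)-\pi(1-N\pi)\ell''(\pi)\big)\sigma_j\sigma_y.$$
The integrand is therefore $\dot A+\pi\ell''(\pi)\sigma_j\sigma_y$. Since $A(z_{\max})=-\ell'(p_{\max})p_jp_y$, we obtain (2).

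The right side of (2) is continuous on $\mathbb R^C$. By shift invariance, $\partial_yL^{ref}(z,y)=-\sum_{j\ne y}\partial_jL^{ref}(z,y)$, so the whole gradient extends continuously across ties. Integrating it along segments that cross ties finitely often, and passing to the limit, shows that $L^{ref}$ is continuously differentiable and that (2) holds everywhere. Both terms of (2) are non-negative, so $L^{ref}$ is monotone.

For iii), note that when $k\neq y$,
$$\partial_y^2L(z,k)=-\ell'(p_k)p_kp_y(1-2p_y)+\ell''(p_k)p_k^2p_y^2.$$
This is non-negative if $z_k\ge z_y$, because then $p_y\le1/2$. Lemma A.1 with $j=y$, extended by continuity, gives
$$\partial_yL^{ref}(z,y)\ge\partial_yL(z\wedge z_y,y).$$
Every differentiable monotone loss $M$ satisfies $\|\nabla M(z,y)\|_1=-2\partial_yM(z,y)$, which proves iii). ∎

**Proof of Proposition 4.3:** For $\ell=-\log$, equation (6) reads
$$\mathrm{CE}^{ref}(z,y)=-\log\pi(z_y)+\int_{z_y}^{z_{\max}}N\sigma_y\,dt.$$
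We have $\pi(z_m)=1/u_m$. If $m<y$ and $z_{m+1}<t<z_m$, then $N=m$ and, by (5),
$$\sigma_y=(1-m\pi)\frac{p_y}{T_m}=\frac{p_y}{T_m}\,\frac d{dt}\log\pi.$$
Integration gives (3). The sum over labels equals its value at $z=0$, which is $C\log C$.

Write $w_j(z)=\partial_j\mathrm{CE}^{ref}(z,y)$ for $j\neq y$, and $s=\max(z_j,z_y)$. The integrand in (2) is $e^{z_j+z_y-t}/Z(t)$. Since $Z$ is constant beyond $z_{\max}$, the first term of (2) is the integral of the same expression over $[z_{\max},\infty)$. Substituting $t=s+b$ gives
$$w_j(z)=\int_0^\infty\frac{e^{\min(z_j,z_y)-b}}{\sum_ke^{\min(z_k,\,s+b)}}\,db.$$
The denominator is at least $e^s$, so $0<w_j\le e^{-|z_j-z_y|}$.

If every score changes by at most $\delta$, the numerator and the denominator each change by a factor of at most $e^\delta$. Hence $\log w_j$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Since $w_j(0)=1/C$ and the gradient is $\sum_{j\ne y}w_j(e_j-e_y)$, the lower bound on its norm follows. Theorem 4.2 iii) gives the upper bound, that is, $\sum_{j\neq y}w_j\le1$.

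Finally, along the segment from $z$ to $z'$, the derivative of $w_j$ is almost everywhere at most $2\|z-z'\|_\infty w_j$ in absolute value. The derivative of the gradient thus has $\ell_1$ norm at most $4\|z-z'\|_\infty$. Integrating proves the smoothness bound. ∎

**Proof of Proposition 4.4:** We have $L^{sym}(z,y)-L^{sym}(z,j)=\ell(p_y)-\ell(p_j)$. Fixing $p_j=1/2$ shows that $\ell$ is bounded near $0$.

Put $g(t)=-t\ell'(t)$. There is a sequence $t_n\to0$ with $g(t_n)\to0$. Otherwise, near $0$, $\ell'$ would have constant sign and magnitude at least a constant times $1/t$, and $\ell$ would be unbounded.

For $j\ne y$, the inequality $\partial_jL^{sym}(z,y)\ge0$, multiplied by $C/p_j$, reads
$$Cg(p_y)+\frac{g(p_j)}{p_j}\ge\sum_kg(p_k).$$
Take $p_y=t_n$ and $p_k=(1-t_n)r_k$ for $k\ne y$, where $r$ is any positive probability vector on the other $C-1$ classes. In the limit,
$$\frac{g(r_j)}{r_j}\ge\sum_{k\neq y}r_k\,\frac{g(r_k)}{r_k}\quad\text{for all }j\neq y.$$
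Each of the numbers $g(r_j)/r_j=-\ell'(r_j)$ is at least their weighted mean, so they are equal. As $C-1\ge3$, this gives $\ell'(a)=\ell'(b)$ whenever $a,b>0$ and $a+b<1$. Hence $\ell'$ is constant. ∎

For Section 5, write $M(z,S)=\sum_{k\in S}M(z,k)$ and $\mathrm{osc}(z)=\max_kz_k-\min_kz_k$. For a non-empty proper subset $S$ of $[C]$, put
$$\mathrm{gap}_S(z)=\min_{k\in S}z_k-\max_{k\notin S}z_k.$$

**Lemma A.2.** *Let $M$ be as in Theorem 5.1, and let $F(m)=\inf_zM(z,[m])$.*

*i) If $z_i\ge z_j$, then $M(z,i)\le M(z,j)$.*

*ii) If $\mathrm{gap}_S(v)\ge0$, then $M(z+v,S)\le M(z,S)$.*

*iii) For every $\epsilon>0$ there is $T>0$ such that $\mathrm{gap}_S(z)\ge T$ implies $M(z,S)\le F(|S|)+\epsilon$.*

**Proof:** i) Let $z'$ be $z$ with components $i$ and $j$ exchanged. The vector $z-z'$ is largest at $i$, so $M(z,i)\le M(z',i)=M(z,j)$.

ii) After a shift, $v=v^+-v^-$, where $v^+\ge0$ is supported in $S$ and $v^-\ge0$ is supported outside $S$. The vector $-v^-$ attains its maximum at every class in $S$, so
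$$M(z-v^-,S)\le M(z,S).$$
Likewise $-v^+$ attains its maximum at every class outside $S$, so
$$M(z-v^-,S^c)\le M(z+v,S^c).$$
By symmetry, the last inequality says that $M(z+v,S)\le M(z-v^-,S)$.

iii) For each $S$, choose $z^S$ with $M(z^S,S)\le F(|S|)+\epsilon$. Take $T=1+\max_S\mathrm{osc}(z^S)$, and apply ii) at $z^S$ with $v=z-z^S$. ∎

**Proof of Theorem 5.1:** At $t\mathbf 1_{[m]}$, the first $m$ classes have equal losses. Lemma A.2 iii) gives $a_m=F(m)/m$ for $m<C$, and symmetry gives the same for $m=C$. Thus $F(m)=c_1+\dots+c_m$.

Take $z=-t(1,2,\dots,C)$ and let $t\to\infty$. Then $M(z,[m])\to F(m)$ for every $m$, so $M(z,m)\to c_m$. Lemma A.2 i) shows that $c$ is non-decreasing. This proves i). By the definition of $F$, every loss vector $\mathbf M(z)=(M(z,k))_k$ lies in $P(c)$.

Suppose now that $M$ is continuous. Fix $v\in P(c)$ and $\epsilon>0$. Take $T$ from Lemma A.2 and put $\delta=\epsilon/T$. The map $z\mapsto(\mathbf M(z)-v)/\delta$ is continuous with bounded range. By Brouwer's theorem, there is a point $z$ with
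$$\mathbf M(z)-v=\delta z.$$
The components of $z$ sum to zero, so $\|z\|_\infty\le\mathrm{osc}(z)$.

If no set $S$ has $\mathrm{gap}_S(z)\ge T$, then consecutive sorted scores differ by less than $T$, and $\delta\,\mathrm{osc}(z)\le C\epsilon$. Otherwise, for such a set $S$,
$$\delta\,\mathrm{osc}(z)\le\delta\sum_{i\in S,\,j\notin S}(z_i-z_j)=C\delta\sum_{i\in S}z_i=C\Big(M(z,S)-\sum_{i\in S}v_i\Big)\le C\epsilon.$$
In both cases $\|\mathbf M(z)-v\|_\infty\le C\epsilon$, which proves density.

For the converse, let $G$ be a standard Gaussian vector. Let $R_y$ be the rank of class $y$ when $z+G$ is sorted in decreasing order, and put $M(z,y)=\mathbb E\,c_{R_y}$. This loss is bounded, continuous and invariant to permutations. It is symmetric because the ranks form a permutation. It is monotone because adding a vector that is largest at $y$ cannot increase $R_y$. Finally, $a_m=(c_1+\dots+c_m)/m$, as required. ∎

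**Proof of Theorem 5.2:** We begin with the negative statements. In both parts, the given loss is non-negative and invariant to permutations. Suppose that $M$ is monotone, symmetric and within $\epsilon<\infty$ of it on $\mathcal A$. Averaging over relabelings preserves these properties, so we may assume that $M$ is invariant to permutations. Monotonicity gives $M(z,y)\ge M(z\wedge z_y,y)\ge-\epsilon$. Theorem 5.1 therefore applies.

In part ii), $a_1\le\epsilon$, $a_2\ge1-\epsilon$ and $a_C\le1+\epsilon$. Since $c$ is non-decreasing,
$$Ca_C\ge c_1+(C-1)c_2=2(C-1)a_2-(C-2)a_1.$$
Substituting the three bounds gives $4(C-1)\epsilon\ge C-2$.

In part i), take $\epsilon=0$. Then $a_m$ is the largest value of the entropy term of $L_\rho$ over distributions supported on $[m]$. The uniform distribution attains it, so
$$ma_m=\frac{m-m^{2-\rho}}{\rho(\rho-1)}.$$
For $\rho>2$ this is strictly concave on $[1,3]$. Hence $c_3<c_2$, a contradiction.

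It remains to prove that $L_\rho^{ref}$ is monotone for $\rho\le2$. First let $1<\rho<2$. The maximizer $r(z)$ in the definition of $L_\rho$ is unique, and $\nabla L_\rho(z,k)=r(z)-e_k$. The optimality conditions give
$$r_k(z)=f(z_k-\tau),\qquad f(x)=\big((\rho-1)x\big)_+^{1/(\rho-1)},$$
where $\tau$ makes the components sum to one. The function $f$ is convex and continuously differentiable. Put $d_k=f'(z_k-\tau)\geq 0$ and $d=\sum_kd_k>0$. By the implicit function theorem, $r$ is continuously differentiable, and $\partial_jr_k=-d_jd_k/d$ for $j\ne k$.

Let $z$ have distinct components and let $j\ne y$. Use the notation of Lemma A.1, and evaluate the $d_k$ at $z\wedge t$. Then
$$\partial_jL_\rho^{ref}(z,y)=r_i(z\wedge s)-\int_s^{z_{\max}}\sum_{k:\,z_k>t}\frac{d_id_{i'}}d\,dt.$$
For $z_k>t>s$, convexity of $f$ gives $d_{i'}\le d_k$. Also,
$$\frac d{dt}\,r_i(z\wedge t)=-\sum_{k:\,z_k>t}\frac{d_id_k}d.$$
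Consequently,
$$\partial_jL_\rho^{ref}(z,y)\ge r_i(z\wedge s)+\int_s^{z_{\max}}\frac d{dt}\,r_i(z\wedge t)\,dt=r_i(z)\ge0.$$
By continuity, $L_\rho^{ref}(z,y)$ is non-decreasing in $z_j$ across ties as well. It is shift-invariant, and hence monotone.

As $\rho\uparrow2$, the objective defining $L_\rho$ converges uniformly on $\Delta$ to a strictly concave one, so its maximum and maximizer converge. Dominated convergence in (1) gives $L_\rho^{ref}\to L_2^{ref}$ pointwise. Thus $L_2^{ref}$ is monotone too. ∎

**Proof of Proposition 5.3:** Number the classes so that $\eta_1\ge\dots\ge\eta_C$, and put $\lambda_m=\eta_m-\eta_{m+1}\ge0$ with $\eta_{C+1}=0$. Then
$$\sum_k\eta_kM(z,k)=\sum_m\lambda_mM(z,[m]).$$
Its infimum is $\sum_m\lambda_m\,ma_m$, approached along $z=-t(1,\dots,C)$.

Let $\hat y=\hat y(z)$. By Lemma A.2 i), this class has the smallest loss. For $m<\hat y$ it follows that
$$\frac{M(z,[m])}m\ge\frac{M(z,[m]\cup\{\hat y\})}{m+1}\ge a_{m+1}.$$
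The excess risk is therefore at least
$$\sum_{m<\hat y}\lambda_m\,m(a_{m+1}-a_m)\ge\kappa(\eta_1-\eta_{\hat y}).$$

For sharpness, take $z=t\mathbf 1_{[m+1]}$ and let $\eta$ be uniform on $[m+1]\setminus\{\hat y(z)\}$. The excess error is $1/m$, while the excess risk tends to $a_{m+1}-a_m$ as $t\to\infty$. ∎

**Proof of Corollary 5.4:** Let $R$ denote the $\mathrm{CE}^{ref}$ risk. By symmetry,
$$R_{\overline D}=\nu\log C+(1-\nu)R_D,$$
so $h$ minimizes $R_D$ over $\mathcal H$ up to $\varepsilon/(1-\nu)$. Theorem 4.2 ii) gives
$$\log2\cdot\mathbb 1[\hat y(z)\ne y]\le\mathrm{CE}^{ref}(z,y)\le\mathrm{CE}(z,y),$$
and the first bound follows.

For the second, give each class the score $-t$ times its rank in the conditional label distribution at $x$, breaking ties by index. As $t\to\infty$, bounded convergence shows that the risks of these measurable functions approach the expected pointwise infimum. Integrating Proposition 5.3 with $\kappa=\log2$ completes the proof. ∎
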